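# When Is a Weak Verifier Enough? A Square Law for Self-Verifying Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of reflection suggest that any verifier better than chance is useful, provided its evidence can be renewed by sampling again. A reasoner with finitely many candidate steps and a deterministic verifier cannot renew its evidence. We determine when such a reasoner can still solve arbitrarily long problems. If correct continuations are not always unique, we prove that there is a sharp threshold $\delta_c$ for the verifier's strength $\delta$. Above it, a trace-back search has accuracy bounded away from zero at cost linear in the problem length. Below it, every strategy has exponentially small accuracy, even with unlimited computation. If the $i$-th candidate step is correct with probability $p_i$, then
$$\delta_c=\Theta\Big(\big(1-\textstyle\sum_i p_i^2\big)_+\Big).$$
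Thus every weak verifier suffices exactly when $\sum_i p_i^2\ge1$. For $\sum_i p_i^2>1$, the optimal cost per step over all adaptive strategies is $\delta^{-2s/(s-2)}$ up to logarithmic factors, where $\sum_i p_i^s=1$. On the boundary $\sum_i p_i^2=1$, it is $e^{\Theta(1/\delta)}$.

## 1 Introduction

Reasoning models check their own steps and revisit earlier ones, although their checks are unreliable. Yu et al. [1] explain the benefit in a simplified reasoning task. Resampling rejected steps helps if the verifier beats chance. On long problems, reflective trace-back search (RTBS) helps further if steps from wrong states are rejected more often than steps from sound states. They conclude that reflection does not need a strong verifier.

In that analysis, every attempt at a state is a fresh draw. In practice, a planner has only so many distinct steps to offer, and a verifier decoded at temperature zero, as in the experiments of [1], repeats its verdict. Further evidence about a state must then come from deeper in the tree. Most deep states are wrong whether or not their ancestor was, so it is unclear whether this evidence accumulates.

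We study two questions: 1) how strong must a verifier with persistent errors be to support reasoning of unbounded length, and 2) what does a weak verifier cost when it does suffice? We keep the error rates of [1], give each state a finite menu of steps, and consider all search strategies.

Our findings are as follows. 1) There is a single critical verifier strength, separating linear-cost success from exponentially small accuracy. 2) This strength is zero exactly when the squared success probabilities of the candidate steps sum to at least one. If $k$ of $b$ candidates are correct, the condition is $k\ge\sqrt b$. 3) When the sum exceeds one, the optimal cost is an explicit power of the verifier's strength, and RTBS with look-ahead voting attains it up to logarithmic factors.

Overall, whether reflection needs a strong verifier depends on how many correct alternatives the planner offers. A planner that is right 90% of the time may need one, while a planner that is right 25% of the time may not.

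## 2 Related works

**Reflection with imperfect verifiers.** Yu et al. [1] compare three fixed procedures under fresh sampling. Sunkaraneni et al. [2] amplify any positive verification edge by independent repeated calls. Wolf et al. [3] obtain polynomial-cost search when reflection locates the earliest error with non-negligible probability after repeated exposure. Rohatgi et al. [4] allow persistent errors, but their verifier must approximate the value function within a multiplicative factor. Our verifier gives one verdict per step, which may be almost independent of the truth.

**Search under permanent noise.** Boczkowski et al. [5] find a noise threshold for locating one target in a tree with faulty pointers. Arias-Castro et al. [6] and Lev et al. [7] study one hidden path in a tree, where the critical signal strength is positive. Sequential decoding also seeks one path, and its expected cost blows up before the information limit [8]. Our hidden object is a growing subtree of correct solutions. This redundancy drives both the sharpness of our threshold and the possibility that it is zero. Our search analysis is in the branching-process tradition of Karp and Pearl [9].

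**Square conditions on trees.** The condition on $\sum_ip_i^2$ is of Kesten–Stigum type [10]. Such conditions govern the reconstruction of a root from noisy descendants [12], and we borrow flow-weighted voting from Evans et al. [11]. Our likelihood recursion resembles the hierarchical pinning model [13, 14, 15]. We take from that work the use of a variance recursion, and the expectation that the boundary case is marginally relevant. Sprinkling and finite-size criteria are standard ideas from percolation [16]. These works concern detection or free energies. To our knowledge, the threshold for search, its linear dependence on $1-\sum_ip_i^2$, and the optimal adaptive cost are new.

## 3 Reflective reasoning with persistent errors

### 3.1 Reasoning formulation

Each state has $b\ge2$ candidate steps, so states are words $u$ over $[b]=\{1,\dots,b\}$. The query is the empty word. In a problem of scale $n$, the answers are the words of length $n$.

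Each state $u$ has a hidden nonempty set $A_u\subseteq[b]$, drawn independently from a law $\nu$. The query is *positive*. The state $ui$ is positive if $u$ is positive and $i\in A_u$, and the step from $u$ to $ui$ is then *correct*. All other states are *negative*. As in [1], a positive state can be completed to a correct answer and a negative state cannot. Define
$$p_i:=\Pr(i\in A_u),\qquad \lambda:=\sum_ip_i,\qquad \Gamma:=\sum_ip_i^2 .$$
We assume $p_*\le p_i\le1-p_*$ for some $p_*>0$. We also assume $\lambda>1$, which says that a positive state sometimes has more than one correct step. Let $s>1$ solve $\sum_ip_i^s=1$. Then $s-2$ has the sign of $\Gamma-1$.

The planner samples step $i$ with probability $\pi_i$, so its step accuracy is $\mu=\sum_i\pi_ip_i$.

### 3.2 The persistent verifier

Fix $e_-,e_+,f\in(0,1)$. The base verifier rejects a correct step with probability $e_-$, a wrong step from a positive state with probability $1-e_+$, and a step from a negative state with probability $f$. Put $\alpha:=\mu e_-+(1-\mu)(1-e_+)$. We assume the two verifier conditions in Theorem 1 of [1]:
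$$e_-+e_+\le1,\qquad f>\alpha .$$
They imply $e_-\le\alpha<f$.

The verifier of **strength** $\delta\in(0,1]$ gives the base verdict with probability $\delta$. Otherwise it rejects with probability $f$, ignoring the step. It satisfies both conditions for every $\delta$.

Given the hidden sets, verdicts on different steps are independent. **Each verdict is drawn once and never changes.** We write $Y_u\in\{\checkmark,\times\}^b$ for the verdicts on the steps from $u$.

### 3.3 Search strategies

A strategy knows the parameters and works adaptively. At unit cost it may *expand* any state $u$ with $|u|<n$, which reveals $Y_u$. If an *answer checker* is available, as in Sudoku, it may also learn at unit cost whether an answer is correct. Finally it outputs an answer, and its accuracy is the probability that this answer is correct. Our lower bounds allow jumps to arbitrary states. Our algorithms expand a state only after its parent.

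All our upper bounds use **look-ahead RTBS**. Fix a stride $K$, and call the states whose depth is a multiple of $K$ *checkpoints*. Fix a *test*, which passes or fails a state using the verdicts below it. Starting from the query, run depth-first search on the checkpoints, entering only those that pass the test. The basic test is a weighted vote over many descendants, including descendants of rejected steps.

## 4 Theoretical results

**Theorem 1 (Sharp threshold).** There is $\delta_c\in[0,1]$ with the following properties. All constants are positive and independent of $n$.

- If $\delta>\delta_c$, look-ahead RTBS has accuracy at least $c$ with budget $Cn$ and no checker. With a checker, it has accuracy at least $1-\eta$ with budget $C_\eta n$, for any $\eta>0$.
- If $\delta<\delta_c$, every strategy without a checker has accuracy at most $Ce^{-cn}$, whatever its budget. With $M$ checker calls, the accuracy is at most $(M+1)Ce^{-cn}$.

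**Can more computation replace a better verifier?** Only above the threshold. Except possibly at the single point $\delta_c$, no verifier makes long reasoning feasible but superlinear. The reason is that subexponentially small accuracy can be boosted by trying exponentially many correct prefixes. Every planner has $\delta_c<1$ for a sufficiently accurate base verifier (Appendix B.2).

**Theorem 2 (Square law).** There are $c,C>0$, depending only on $b,p_*,f$ and $f-\alpha$, such that
$$c\,(1-\Gamma)_+\le\delta_c\le C\,(1-\Gamma)_+ .$$
In particular, $\delta_c=0$ if and only if $\Gamma\ge1$.

**Does reflection need a strong verifier?** Exactly when $\Gamma<1$, beating chance is not enough. A state at depth $d$ below a positive state is positive with some probability $P(w)$, and its verdicts carry information of order $\delta^2P(w)^2$ about that ancestor. Summing over depth $d$ gives $\delta^2\Gamma^d$.

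Step accuracy does not decide the matter. A planner with $(p_1,p_2)=(0.9,0.3)$ can have $\mu=0.9$, yet $\Gamma=0.9$ and weak verifiers fail. A planner with 5 correct steps placed at random among 20 has $\mu=0.25$, yet $\Gamma=1.25$ and every strength suffices. Training that only reweights a fixed menu changes $\mu$ but leaves $\delta_c$ unchanged.

Let $M_\delta(n)$ be the least budget that achieves accuracy $2/3$ with a checker.

**Theorem 3 (Cost of a weak verifier).** There are $c,C>0$, independent of $\delta$ and $n$, such that the following hold for all sufficiently small $\delta$ and all $n\ge n_0(\delta)$.

- If $\Gamma>1$, then
$$\frac{c\,\delta^{-2s/(s-2)}}{(\log\frac1\delta)^{(s+2)/(s-2)}}\le\frac{M_\delta(n)}n\le C\,\delta^{-2s/(s-2)} .$$
- If $\Gamma=1$, then $e^{c/\delta}\le M_\delta(n)/n\le e^{C/\delta}$.

**What does limited exploration cost?** Independent repetition detects a bias $\delta$ with about $\delta^{-2}$ samples. With a finite menu, the exponent is always larger than 2 and diverges as $s\downarrow2$. If a uniformly random set of $k$ of the $b$ steps is correct, then $\Gamma=k^2/b$, and for $\Gamma>1$ the exponent is $2\log b/\log(k^2/b)$.

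| Correct steps | $\Gamma$ | Optimal cost per step for small $\delta$ |
|---|---|---|
| 2 of 5 | $4/5$ | exponential in $n$ |
| 2 of 4 | $1$ | $e^{\Theta(1/\delta)}$ |
| 4 of 8 | $2$ | $\delta^{-6+o(1)}$ |
| 8 of 16 | $4$ | $\delta^{-4+o(1)}$ |

The criterion also applies when states are not alike.

**Proposition 1 (State-dependent reasoning).** Let each state $u$ have its own known law $\nu_u$, planner and error rates. Assume that $p_{u,i}$, $1-p_{u,i}$, $f_u$, $1-f_u$ and $f_u-\alpha_u$ are uniformly bounded away from zero.

- If some $s>2$ satisfies $\sum_ip_{u,i}^s\ge1$ for all $u$, then for every $\delta,\eta>0$, budget $C_\eta\, n\,\delta^{-2s/(s-2)}$ gives accuracy $1-\eta$ with a checker.
- If $\sum_ip_{u,i}^2\le\Gamma<1$ for all $u$ and $\delta\le c(1-\Gamma)$, then every strategy without a checker has accuracy at most $e^{-(1-\Gamma)n/4}$.

All proofs are in Appendix B.

## 5 Conclusion and Discussion

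When verdicts cannot be resampled, reflection has a sharp threshold, and the planner's correct alternatives determine where it lies. If $\sum_ip_i^2\ge1$, look-ahead voting turns any verifier edge into reliable long reasoning. Otherwise a minimum verifier strength is needed, and computation cannot replace it.

**Limitations and future work.** We assume that errors at different states are independent and that the error rates are known. The vote subtracts the baseline $f$, so a systematic error in $f$ can overwhelm a weak signal. We leave open the behavior at $\delta=\delta_c$, the exact value of $\delta_c$ for $\Gamma<1$, and the logarithmic gap in Theorem 3. We have not measured $\Gamma$ for trained models.

---

## A Notations

We extend the model to the infinite tree. The subtree of a state includes the state itself.

| Symbol | Meaning |
|---|---|
| $\mathbb P_+,\ \mathbb P_-$ | The law of all $(A_u,Y_u)$ when the root is positive, or negative |
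| $P(w)$ | $\mathbb P_+(w\text{ is positive})$, the product of the $p_i$ along $w$ |
| $N_K$ | The number of positive states at depth $K$ under $\mathbb P_+$ |
| $\ell_A(y)$ | The likelihood ratio of $Y_u=y$ at a positive state with $A_u=A$, against a negative state |
| $\Delta$ | $\delta(f-\alpha)$ |

A **test** is a possibly randomized pass/fail function of finitely many vectors $Y_w$. Applied at $u$, it reads the vectors $Y_{uw}$ and uses fresh coins. It has *depth* $d$ if it reads only words with $|w|<d$. Its *cost* is the number of prefixes of the words it reads. Its *power* and *size* are its passing probabilities under $\mathbb P_+$ and $\mathbb P_-$.

We use five elementary facts.

**(F1)** Take a set of states, none an ancestor of another. Given everything outside their subtrees, those subtrees are independent, each with law $\mathbb P_+$ or $\mathbb P_-$ according to the sign of its root. Under $\mathbb P_-$, all verdicts are independent.

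**(F2)** $|\ell_A-1|\le C_0\delta$, where $C_0$ depends only on $b$ and $f$. Indeed, $\ell_A$ is a product of $b$ ratios, each within $\delta/\min(f,1-f)$ of 1.

**(F3)** The statistic $g_0:=f-\sum_i\pi_i\mathbf 1\{\text{step }i\text{ from the root is rejected}\}$ satisfies $|g_0|\le1$, $\mathbb E_-g_0=0$ and $\mathbb E_+g_0=\Delta$.

**(F4)** $N_K$ stochastically dominates $1+\mathrm{Bin}\big(K,\frac{\lambda-1}{b-1}\big)$. To see this, follow one positive path. At each state it branches with probability at least $\frac{\lambda-1}{b-1}$, and positive branches never die.

**(F5)** At most $M$ checker calls multiply the best accuracy at a given budget by at most $M+1$. To see this, run the strategy with every check answered "wrong", and list the checked answers and the output. If the real run succeeds, the list contains a correct answer. Output a uniformly random member of the list.

## B Theory

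### B.1 Search with a reliable test

**Lemma 1.** Let $\omega\in(0,\frac12]$ and $\eta\in(0,1)$. Let $K$ satisfy $\mathbb E(1-\omega/2)^{N_K}\le\omega\eta/8$. Put $B=b^K$ and $\varepsilon=\omega\eta/(8B)$. Suppose a test of cost $T$ has power at least $\omega$ and size at most $\varepsilon$, and reads disjoint sets of verdicts at distinct checkpoints.

(a) With a checker, accuracy $1-\eta$ is achievable with budget $C_\eta B^2Tn$.

(b) If $\eta=\frac13$ and the test has depth $K$, accuracy $\frac12b^{-2K}$ is achievable with this budget and no checker.

*Proof.* (a) The strategy can simulate the tree from depth $n$ onward. To access a state there, it checks the depth-$n$ ancestor and samples that ancestor's subtree, once, from $\mathbb P_+$ or $\mathbb P_-$. Each access costs at most one unit, and the signs of these states are known.

Let $H=\lceil n/K\rceil$, and say that a checkpoint at depth $(H-j)K$ has height $j$. The call $\mathrm{Try}(u)$ fails if the test at $u$ fails. Otherwise it *enters* $u$. At height 0, it then succeeds if and only if $u$ is positive. At greater height, it calls $\mathrm{Try}$ on the $B$ next checkpoints in order until one succeeds, and fails if none does. The root is entered without a test. Success yields a correct answer.

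For every checkpoint $u$, whether reached or not, let $F_u$ be the event that $\mathrm{Try}(u)$ fails, and let $D_u$ count the checkpoints it enters. We claim that at every height,
$$\mathbb E_-[2^{D_u}]\le1+4\varepsilon,\qquad \mathbb E_+[2^{D_u}\mathbf 1_{F_u}]\le1-\omega/2. \tag{1}$$
At height 0, the left sides are at most $1+\varepsilon$ and $1-\omega$. For the induction, note that $(1+4\varepsilon)^B\le e^{1/2}<2$.

Under $\mathbb P_-$, the test at $u$ is independent of the calls below it. So the first quantity is at most $1+2\varepsilon(1+4\varepsilon)^B\le1+4\varepsilon$.

Under $\mathbb P_+$, we use
$$2^{D_u}\mathbf 1_{F_u}\le\mathbf 1\{\text{the test at }u\text{ fails}\}+2\prod_{u'}2^{D_{u'}}\mathbf 1_{F_{u'}},$$
where $u'$ ranges over the next checkpoints. By (F1), the expectation is at most $1-\omega+4\,\mathbb E(1-\omega/2)^{N_K}\le1-\omega/2$. This proves (1). In particular, the root fails with probability at most $\mathbb E(1-\omega/2)^{N_K}\le\eta/2$.

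A successful run enters the $H+1$ checkpoints of one path. All its other entries occur in failed calls at the at most $BH$ checkpoints hanging off that path. For a fixed path, these calls are independent given their signs, and (1) gives $\mathbb E\,2^{D_u\mathbf 1_{F_u}}\le2$ for each. Apply Markov's inequality and a union bound over the $B^H\le2^{BH}$ paths. With probability at least $1-\eta/2$, every path has
$$\sum_uD_u\mathbf 1_{F_u}\le2BH+\log_2(2/\eta).$$
Each entered checkpoint accounts for at most $3BT$ operations. This proves (a).

(b) If $n<2K$, guess uniformly. Otherwise take $H=\lfloor n/K\rfloor-1$, so that all tests fit within the problem. Modify the search to succeed upon entering any checkpoint of height 0. This run is an initial segment of the run in (a) with the same $H$. Hence it succeeds within budget with probability at least $\frac23$, and a call at a positive checkpoint succeeds with probability at least $\omega/2$.

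A call at a negative checkpoint of height $j$ succeeds with probability at most $\varepsilon(B\varepsilon)^j$, by a union bound over paths. Let $r_j$ be the probability that a call at a positive checkpoint of height $j$ ends at a negative state, given that it succeeds. Then $r_0=0$. Since the test has depth $K$, whether a next checkpoint is called is independent of its subtree, given its sign. Splitting by the sign of the next checkpoint that succeeds gives
$$r_j\le r_{j-1}+(2/\omega)(B\varepsilon)^j .$$
The same inequality holds at the root. Summing, with $B\varepsilon=\omega/24$, bounds the root's error by $\frac16$.

So with probability at least $\frac12$, we reach a positive state fewer than $2K$ steps from the end. A uniformly random completion is correct with probability at least $b^{-2K}$. ∎

**Lemma 2.** For $\omega\in(0,\frac12]$ there is $\varepsilon_0>0$, depending only on $\omega$, $b$ and a lower bound on $\lambda-1$, with the following property. Suppose a test of depth $d\ge1$ has power at least $\omega$ and size at most $\varepsilon_0$. Then there are tests of power at least $\omega$ and arbitrarily small size. Moreover, for each $\eta$, there are $K\le C_\eta d$ and a test of depth $K$ that satisfy the hypotheses of Lemma 1.

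*Proof.* By (F4), choose $K_0$ with $\Pr(\mathrm{Bin}(N_{K_0},\omega)\ge2)\ge\frac12$. Put $\varepsilon_0=\frac12b^{-2K_0}$.

Given a test, form a new one that passes if at least two states at depth $K_0$ pass the old one. By (F1), the power stays at least $\omega$, and a size $\varepsilon$ becomes at most $b^{2K_0}\varepsilon^2$. After $j$ rounds, the depth is $K=d+jK_0$ and the size is at most $2^{-2^j}$.

Take $j=\lceil\log_2d\rceil+j_0$, with $j_0$ a large constant depending on $\eta$. Then the size is at most $\omega\eta/(8b^K)$, and (F4) gives the condition on $N_K$. Tests of depth $K$ at distinct checkpoints read disjoint verdicts. ∎

### B.2 Derivation of Theorem 1

Call $\delta$ **separating** if, for some $\omega>0$, there are tests of power at least $\omega$ and arbitrarily small size.

For $\delta<\delta'$, verdicts of strength $\delta$ can be simulated from verdicts of strength $\delta'$. Keep each verdict with probability $\delta/\delta'$, and otherwise replace it by a fresh verdict that rejects with probability $f$. Hence any strength above a separating one is separating. Let $\delta_c$ be the infimum of the separating strengths, or 1 if there are none.

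Lemmas 1 and 2 prove the first case of Theorem 1. They also show that $\delta_c<1$ for accurate base verifiers. If $e_-<\frac12$ and $f$ is close to 1, then for $\delta$ close to 1 the test "some step is accepted" has power at least $\frac12$ and size at most $b(1-f)\le\varepsilon_0$.

Let $\rho_\delta(n)$ be the best accuracy with unlimited budget and no checker.

**Lemma 3.** If $\delta<\delta'$ and $\limsup_n\frac1n\log\rho_\delta(n)=0$, then $\delta'$ is separating.

*Proof.* Given verdicts of strength $\delta'$, simulate verdicts of strength $\delta$ as above. For one step, let $x$ be the original verdict and $y$ the simulated one. Let $R_+(x\mid y)$ and $R_-(x\mid y)$ be the conditional laws for a correct step and for a step from a negative state.

We have $e_-\ne f$, and the simulation turns each $x$ into each $y$ with positive probability. So these two laws differ for both values of $y$. Hence for some $\xi>0$,
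$$\sum_x\sqrt{R_+(x\mid y)R_-(x\mid y)}\le e^{-\xi}\quad\text{for both }y .$$

Run an optimal strategy for scale $n$ on the simulated verdicts, obtaining an answer $\hat v$. Let $\Phi$ be the product of $R_+(x\mid y)/R_-(x\mid y)$ over the $n$ steps leading to $\hat v$. Pass if $\Phi\ge1$.

Condition on the hidden sets and the simulated verdicts. Then $\hat v$ is fixed, and the original verdicts are independent. Under $\mathbb P_-$, the conditional mean of $\Phi^{1/2}$ is at most $e^{-\xi n}$. Under $\mathbb P_+$, if $\hat v$ is positive, the conditional mean of $\Phi^{-1/2}$ is at most $e^{-\xi n}$. So the test has size at most $e^{-\xi n}$, and power at least $\rho_\delta(n)/2$ for large $n$.

Now let $k=\lceil\log_\lambda(4/\rho_\delta(n))\rceil$, and pass if any state at depth $k$ passes this test. A supercritical branching process with bounded offspring has $\mathbb EN_k^2=O(\lambda^{2k})$. The Paley–Zygmund inequality therefore gives $\Pr(N_k\ge\lambda^k/2)\ge c$, uniformly in $k$. By (F1), the new test has power at least $c(1-1/e)$.

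Its size is at most $b^ke^{-\xi n}$. By hypothesis, $k=o(n)$ along a subsequence, and there the size tends to zero. ∎

If $\delta<\delta_c$, choose $\delta'\in(\delta,\delta_c)$. It is not separating, so Lemma 3 gives $\rho_\delta(n)\le Ce^{-cn}$. With (F5), this completes the proof of Theorem 1. ∎

### B.3 Building tests by look-ahead voting

A *cutset* is a finite set of states that meets every infinite path from the root exactly once. Put $\theta(w):=P(w)^s$. This is a unit flow: $\theta(\text{root})=1$ and $\theta(u)=\sum_i\theta(ui)$. In particular, $\theta$ sums to 1 on every cutset. Set $\omega_0:=p_*^3/16$.

**Lemma 4.** Assume $s\ge\frac32$. Let $g$ be a statistic of depth $d$ with $|g|\le1$, $\mathbb E_-g=0$ and $\mathbb E_+g=a>0$. Write $g_w$ for its value at $w$. Let $\Pi_1,\dots,\Pi_J$ be disjoint cutsets such that any ancestor and descendant in their union $\Pi$ are at least $d$ levels apart. Define
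$$X=\frac1J\sum_{w\in\Pi}\frac{\theta(w)}{P(w)}g_w,\qquad V=\frac1{J^2}\sum_{w\in\Pi}\frac{\theta(w)^2}{P(w)^2}.$$
Then the test $X\ge a/4$ has size at most $16V/a^2$ and power at least $2\omega_0-16V/a^2$.

*Proof.* Let $I_w$ indicate that $w$ is positive, and put $W=J^{-1}\sum_{w\in\Pi}\theta(w)I_w/P(w)$.

The variable $g_w-aI_w$ has conditional mean 0 and conditional variance at most 1, given everything outside the subtree of $w$. For any two states of $\Pi$, one of the two variables is determined outside the other state's subtree. So the variables are orthogonal under both laws, and Chebyshev's inequality gives
$$\Pr(|X-aW|\ge a/4)\le16V/a^2 .$$
Under $\mathbb P_-$ we have $W=0$, which proves the size bound.

Under $\mathbb P_+$ we have $\mathbb EW=1$. If $w,w'$ lie in one cutset and have last common ancestor $u$, then $\mathbb E I_wI_{w'}\le P(w)P(w')/(p_*^2P(u))$. The sum of $\theta(w)\theta(w')$ over such pairs is at most $\theta(u)^2$. By convexity over the $J$ cutsets,
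$$\mathbb EW^2\le p_*^{-2}\sum_u\frac{\theta(u)^2}{P(u)}\le p_*^{-2}\sum_{j\ge0}(1-p_*)^{(s-1)j}\le2p_*^{-3}.$$
Paley–Zygmund gives $\mathbb P_+(W\ge\frac12)\ge2\omega_0$, and the power bound follows. ∎

**Lemma 5.** If $\Gamma>1$, every $\delta$ is separating. With a checker, budget $C_\eta\, n\,\delta^{-2s/(s-2)}$ gives accuracy $1-\eta$.

*Proof.* For $t\in(0,1)$, let $\Pi$ consist of the first state on each path with $\theta(w)\le t$. Then $p_*^st<\theta(w)\le t$ on $\Pi$, so $\Pi$ has $O(1/t)$ prefixes. Apply Lemma 4 with $J=1$, $g=g_0$ and $a=\Delta$. Since $\theta\le P^s$,
$$V\le\sum_{w\in\Pi}\theta(w)\,\theta(w)^{1-2/s}\le t^{1-2/s}.$$
For $\varepsilon\le\omega_0$, take $t=(\varepsilon\Delta^2/16)^{s/(s-2)}$. The test has size at most $\varepsilon$ and power at least $\omega_0$, so $\delta$ is separating.

Choose $K$ as in Lemma 1 with $\omega=\omega_0$, and large enough that $(1-p_*)^K\le p_*$. Both $K$ and the resulting $\varepsilon$ are independent of $\delta$, so the test costs $O(\delta^{-2s/(s-2)})$.

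It remains to check disjointness. Suppose $uw=u'w'$, where $w,w'\in\Pi$ and $u,u'$ are checkpoints with $|u'|>|u|$. Then $\theta(w)\le(1-p_*)^{sK}\theta(w')\le p_*^st$, a contradiction. So Lemma 1(a) applies. ∎

At $\Gamma=1$, a linear vote on the verdicts would need depth of order $\delta^{-2}$. Likelihood ratios reach depth $O(1/\delta)$ by using the evidence in pairs of branches.

**Lemma 6.** There are $c_2,C>0$, depending only on $b,p_*,f$ and $f-\alpha$, with the following property. If $0\le1-\Gamma\le c_2\delta$, then some test of depth at most $C/\delta$ has power at least $\omega_0$ and size at most the constant $\varepsilon_0$ of Lemma 2.

*Proof.* All constants depend only on the listed quantities. Take $c_2\le p_*/4$. The inequalities $1=\sum_ip_i^s\ge\Gamma(1-p_*)^{s-2}$ and $\lambda\ge\Gamma/(1-p_*)$ give
$$0\le2-s\le2(1-\Gamma)/p_*\le\tfrac12,\qquad\lambda\ge1+p_*/2. \tag{2}$$
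Put $p_S=\Pr(S\subseteq A_u)$ and $\gamma=\sum_{|S|=2}p_S^2$. Since $\sum_{|S|=2}p_S\ge\lambda-1$, the number $\gamma$ is bounded below by a positive constant.

Let $L_d$ be the likelihood ratio of $\mathbb P_+$ to $\mathbb P_-$ for the verdicts $(Y_w)_{|w|<d}$. Work under $\mathbb P_-$, and write $x_d=\mathbb E(L_d-1)^2$ and $y_d=\|L_d-1\|_4$. Let $1+U_i$ be the copy of $L_d$ at child $i$, and let $Y$ be the verdict vector at the root. Then
$$L_{d+1}=\sum_A\nu(A)\ell_A(Y)\prod_{i\in A}(1+U_i)=\sum_{S\subseteq[b]}a_S\prod_{i\in S}U_i,\qquad a_S:=\sum_{A\supseteq S}\nu(A)\ell_A(Y). \tag{3}$$
Here $Y,U_1,\dots,U_b$ are independent, $\mathbb EU_i=0$, $\mathbb Ea_S=p_S$, and $|a_S-p_S|\le C_0\delta$.

*Growth of the variance.* The terms of (3) are orthogonal. By (F3) and Cauchy–Schwarz, $\operatorname{Var}a_\emptyset\ge\Delta^2$. Thus
$$x_{d+1}\ge\Delta^2+\Gamma x_d+\gamma x_d^2 .$$
For small $c_2$ we have $1-\Gamma\le\sqrt\gamma\,\Delta$, and so
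$$x_{d+1}-x_d\ge\tfrac12(\Delta^2+\gamma x_d^2). \tag{4}$$
Starting from $x_0=0$, the sequence reaches $\delta$ in $O(1/\delta)$ steps. It then passes from $2^k\delta$ to $2^{k+1}\delta$ within $1+2/(\gamma2^k\delta)$ steps. Summing over $k$, it reaches any fixed $x_*\le1$ at a first time $d_*=O(1/\delta)$.

*Control of the fourth moment.* Put $\vartheta=\sqrt{1-p_*}$. Since $\Gamma\le1$, we have $\mathbb E(\sum_ip_iU_i)^4\le\vartheta^4y_d^4+3x_d^2$. If $y_d\le1$, the rest of $L_{d+1}-1$ in (3) has $L^4$ norm $O(\delta+y_d^2)$. By (4), $x_d\le x_{d+1}$ and $\delta=O(\sqrt{x_{d+1}})$. Hence
$$y_{d+1}\le\vartheta y_d+C_2y_d^2+C_2\sqrt{x_{d+1}}\qquad\text{whenever }y_d\le1 .$$
Let $C_3=2C_2/(1-\vartheta)$. Fix $x_*\le1$ so that $C_3\sqrt{x_*}\le\min\{1,(1-\vartheta)/(2C_2)\}$. Induction now gives $y_d\le C_3\sqrt{x_d}$ for all $d\le d_*$. By Hölder's inequality,
$$\mathbb E|L_{d_*}-1|\ge x_{d_*}^{3/2}/y_{d_*}^2\ge\sqrt{x_*}/C_3^2 .$$
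So $g=\mathbf 1\{L_{d_*}>1\}-\mathbb P_-(L_{d_*}>1)$ has $\mathbb E_-g=0$ and $\mathbb E_+g=a\ge\sqrt{x_*}/(2C_3^2)$.

*Voting.* Apply Lemma 4 to $g$, with the full levels $0,d_*,\dots,(J-1)d_*$ as cutsets. Choose a constant $J$ with $32/(Ja^2)\le\min(\omega_0,\varepsilon_0)$. Since $P(w)\ge p_*^{|w|}$,
$$V\le J^{-1}p_*^{-(2-s)Jd_*}.$$
By (2), $(2-s)d_*=O(c_2)$. Decreasing $c_2$ makes $V\le2/J$. The resulting test has depth $Jd_*=O(1/\delta)$ and the required power and size. ∎

### B.4 A lower bound for all adaptive strategies

The next lemma supplies the lower bounds in Theorems 2 and 3. It charges each expansion a factor $e^{-\kappa}$ and shows that, at this price, no strategy can increase a moment of the likelihood ratio by much.

**Lemma 7.** Let $r\ge2$ satisfy $\sigma:=1-\sum_ip_i^r>0$. There are $c_1\in(0,1]$ and $C_1$, depending only on $b$, $f$ and an upper bound on $r$, with the following property. Let $t\in[0,1]$ satisfy
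$$\delta^2t^{2-r}\le c_1\sigma^2, \tag{5}$$
where $t=0$ is allowed when $r=2$, with $t^0=1$. Put $\kappa=C_1\delta^2t^2$. Then every strategy with at most $M$ expansions and no checker has accuracy at most
$$\exp\Big(\frac{\kappa M-\sigma n/2}{r}\Big).$$

*Proof.* By averaging, we may assume that strategies are deterministic and never expand a state twice. A *history* $h$ is a set of expanded states with their verdicts, and $|h|$ is its size. Define
$$L(h)=\frac{\mathbb P_+(h)}{\mathbb P_-(h)},\qquad Z_v(h)=\frac{\mathbb P_+(h,\ v\text{ positive})}{\mathbb P_-(h)}\le L(h).$$
For a function $F\ge0$ of the history within a set $S$ of states, let
$$\operatorname{val}(F)=\sup\ \mathbb E_-\big[F(h)^re^{-\kappa|h|}\big].$$
The supremum is over strategies that expand only states of $S$ and may stop at any time. For $L$ and $Z_v$, the set $S$ is the whole problem.

*Step 1: products.* If $F_1,\dots,F_k$ depend on disjoint sets of states, then
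$$\operatorname{val}(F_1\cdots F_k)\le\prod_j\operatorname{val}(F_j). \tag{6}$$
To prove this, let $V_j$ be the best expected final value of $F_j^re^{-\kappa|h_j|}$, starting from the current history $h_j$ in the $j$-th set. It is at least the value of stopping now.

Under $\mathbb P_-$, an expansion reveals an independent verdict vector and changes at most one $V_j$. By optimality, it does not increase that factor in expectation. So $\prod_jV_j$ is a supermartingale under any strategy. The tree is finite, so optional stopping gives (6).

*Step 2: one expansion.* Suppose $v$ is expanded at history $h$. Split $Z_v=\sum_AZ_{v,A}$ according to the value of $A_v$. The new likelihood ratio is
$$L'=L+\sum_AZ_{v,A}\big(\ell_A(Y_v)-1\big).$$
Put $q=Z_v/L\le1$. Then $L'/L-1$ has conditional mean zero and absolute value at most $C_0\delta q$. Taylor's theorem gives $(1+z)^r\le1+rz+O(z^2)$ on $[-1,C_0]$. So for a constant $C_1\ge1$,
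$$\mathbb E_-[L'^r\mid h]\le L^r(1+C_1\delta^2q^2),\qquad\mathbb E_-\ell_A^r\le1+C_1\delta^2. \tag{7}$$
Now use $q^2\le t^2+t^{2-r}q^r$ and $e^{-\kappa}(1+\kappa)\le1$. With $\chi:=C_1\delta^2t^{2-r}$,
$$\mathbb E_-\big[L'^re^{-\kappa(|h|+1)}\mid h\big]\le(L^r+\chi Z_v^r)\,e^{-\kappa|h|}.$$
Sum this over the run. Each $v$ is expanded at most once, and stopping just before its expansion is itself a strategy. Therefore
$$\operatorname{val}(L)\le1+\chi\sum_v\operatorname{val}(Z_v). \tag{8}$$

*Step 3: induction on the scale.* Put $\zeta=\sigma/(4(b+1))$ and $c_1=1/(12(b+1)C_1)$. Then (5) gives $C_1\delta^2\le\chi\le\sigma\zeta/3$. We prove $\operatorname{val}(L)\le1+\zeta$ by induction on $n$. For $n=0$, we have $L=1$.

Condition on $v$ being positive, and on the sets $A_u$ along the path from the root to $v$, inclusive. The likelihood ratio of $h$ then factors into two kinds of terms:

- one factor for each path state $u$, equal to $\ell_{A_u}(Y_u)$ if $u$ has been expanded and to 1 otherwise;
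- one likelihood ratio for the subtree of each positive off-path child of a path state.

There are at most $(b+1)(|v|+1)$ factors, and they depend on disjoint sets of states. Each has value at most $1+\zeta$, by (7) or by the induction hypothesis.

The function $Z_v/P(v)$ is an average of such products, with weights that do not depend on $h$. Jensen's inequality and (6) give
$$\operatorname{val}(Z_v)\le P(v)^r(1+\zeta)^{(b+1)(|v|+1)}\le P(v)^re^{\sigma(|v|+1)/4}.$$
Since $\sum_{|v|=j}P(v)^r=(1-\sigma)^j$,
$$\sum_{|v|=j}\operatorname{val}(Z_v)\le e^{\sigma/4-3\sigma j/4}. \tag{9}$$
As $\sigma\le1$, the sum of (9) over $j\ge0$ is at most $3/\sigma$. Then (8) gives $\operatorname{val}(L)\le1+3\chi/\sigma\le1+\zeta$, which closes the induction.

*Step 4: accuracy.* If the strategy outputs $\hat v$, its accuracy is $\mathbb E_-Z_{\hat v}$. By Jensen's inequality, $|h|\le M$ and (9),
$$(\mathbb E_-Z_{\hat v})^r\le\sum_{|v|=n}\mathbb E_-Z_v^r\le e^{\kappa M}\sum_{|v|=n}\operatorname{val}(Z_v)\le e^{\kappa M-\sigma n/2}.\qquad∎$$

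### B.5 Derivation of Theorems 2 and 3

**Proof of Theorem 2.** If $\Gamma>1$, Lemma 5 gives $\delta_c=0$. If $\Gamma\le1$, Lemmas 6 and 2 show that every $\delta\in(0,1]$ with $\delta\ge(1-\Gamma)/c_2$ is separating. Since $\delta_c\le1$ in any case, $\delta_c\le(1-\Gamma)/c_2$.

For $\Gamma<1$, apply Lemma 7 with $r=2$ and $t=0$, so that $\kappa=0$ and $\sigma=1-\Gamma$. If $\delta\le\sqrt{c_1}(1-\Gamma)$, the accuracy is at most $e^{-(1-\Gamma)n/4}$ for every budget. By Theorem 1, such a $\delta$ cannot exceed $\delta_c$. Hence $\delta_c\ge\sqrt{c_1}(1-\Gamma)$. ∎

**Proof of Theorem 3.** For $\Gamma>1$, the upper bound is Lemma 5. For $\Gamma=1$, Lemmas 6 and 2 give a test of depth $K=O(1/\delta)$, whose cost is at most $b^K$. Lemma 1(a) then gives budget $e^{O(1/\delta)}n$.

For the lower bounds, suppose (5) holds and $M\le\sigma n/(4\kappa)$. By Lemma 7 and (F5), the accuracy with a checker is at most $(M+1)e^{-\sigma n/(4r)}$, which tends to zero. So for large $n$,
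$$M_\delta(n)/n\ge\sigma/(4\kappa).$$
For $s<r\le s+1$, we also have $\sigma\ge1-(1-p_*)^{r-s}\ge p_*(r-s)$. It remains to choose $r$ and $t$.

If $\Gamma=1$, take $r=2+a\delta$ and $t=e^{-1/(a\delta)}$, where $a^2=e/(c_1p_*^2)$. Then $t^{2-r}=e$ and $\sigma\ge p_*a\delta$, so (5) holds. For small $\delta$, this gives $\sigma/(4\kappa)\ge e^{c/\delta}$.

If $\Gamma>1$, put $\Lambda=\log(1/\delta)$ and take
$$r=s+1/\Lambda,\qquad t^{r-2}=\delta^2\Lambda^2/(c_1p_*^2).$$
Then $\sigma\ge p_*/\Lambda$, and for small $\delta$ we have $t\le1$ and (5). The exponents $1/(r-2)$ and $1/(s-2)$ differ by $O(1/\Lambda)$, and $t^{r-2}\ge\delta^2$. Hence $t=O\big((\delta\Lambda)^{2/(s-2)}\big)$, and
$$\kappa=O\big(\delta^{2s/(s-2)}\Lambda^{4/(s-2)}\big).$$
Substituting into $\sigma/(4\kappa)$ gives the stated bound. ∎

### B.6 Proof of Proposition 1

For the second claim, use the proof of Lemma 7 with $r=2$, $t=0$ and $\sigma=1-\Gamma$. Its induction now ranges over all subtrees of a given height. The bound (F2) holds uniformly, and the identity before (9) becomes the inequality $\sum_{|v|=j}P(v)^2\le\Gamma^j$. No other step uses that the states have the same law.

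For the first claim, define the vote at each checkpoint using the unit flow
$$\theta(ui)=\theta(u)\,\frac{p_{u,i}^s}{\sum_jp_{u,j}^s},$$
with both $\theta$ and $P$ measured from that checkpoint. The denominator lies in $[1,b]$. So $\theta\le P^s$, and $\theta(ui)/\theta(u)$ lies in $[p_*^s/b,(1-p_*)^s]$. Rescale each state's statistic $g_0$ so that its mean at a positive state is $\delta\inf_u(f_u-\alpha_u)$.

The proof of Lemma 4 uses only that $\theta$ is a unit flow with $\theta\le P^s$. The proof of Lemma 5 then holds with $p_*^s/b$ in place of $p_*^s$, once $K$ satisfies $(1-p_*)^{sK}\le p_*^s/b$. Finally, $\sum_ip_{u,i}\ge1/(1-p_*)$ at every state, so (F4) holds uniformly. The proof of Lemma 1(a) uses only bounds that hold at each checkpoint, and it gives the claimed budget. ∎
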